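# Faithful Meta-Aggregation: Tight Costs for Deterministic Fault Tolerance

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how far deterministic linear-time meta-aggregation can be strengthened in Byzantine-robust learning. With $m$ workers, a $\delta$ fraction of them faulty, the Centered Trimmed Meta Aggregator (CTMA) of Dahan and Levy lowers the robustness coefficient of a baseline rule from $O(1)$ to the optimal $O(\delta)$, using $O(m)$ vector operations and no randomness. This guarantee concerns the Euclidean norm, and CTMA can destroy finer guarantees that randomized Bucketing preserves. We prove that repairing this has a price. Consider deterministic meta-aggregators that call the baseline once and upgrade it in every quadratic seminorm in which it is robust. With a budget of $S\ge 2m$ pairwise averages, for $m\ge\delta^{-2}$ and in high dimension, the best coefficient is
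$$\Theta\Big(\delta\Big(1+\frac mS\log^2\frac1\delta\Big)\Big).$$
With sums and differences in place of averages, the same formula holds with a single logarithm. The lower bounds allow arbitrary data-dependent weights, while the matching constructions never inspect the data.

## 1 Introduction

Large machine learning models are trained on many machines, and some of these machines fail. The Byzantine model covers both accidental and deliberate failures by letting a $\delta$ fraction of the $m$ workers send arbitrary vectors. The server then needs a robust aggregation rule. Such a rule is judged by its coefficient, the worst-case ratio of its squared error to the variance of the honest vectors.

Many popular rules have a constant coefficient, whereas the optimal order is $\delta$. **Meta-aggregators** close this gap using a baseline rule as a black box. Bucketing (Karimireddy et al., 2022) is fast but randomized. Nearest Neighbor Mixing (NNM; Allouah et al., 2023a) is deterministic but takes quadratic time. CTMA (Dahan and Levy, 2024a) avoids both drawbacks: it averages the $(1-\delta)m$ inputs closest to the baseline's output.

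The coordinate-wise trimmed mean already has coefficient $O(\delta)$. The reason to want a meta-aggregator, as Dahan and Levy point out, is that different baselines have different strengths. The coordinate-wise median, for instance, controls each coordinate by that coordinate's own variance. We call a meta-aggregator *faithful* if it upgrades the baseline in every quadratic seminorm in which the baseline is robust. Bucketing is faithful in expectation, but CTMA and NNM turn out not to be. Can the guarantee of CTMA be made faithful while keeping its determinism and linear cost?

We answer in the negative, in a model that contains both CTMA and NNM. Our contributions:

- **Tight Lower Bounds:** At linear cost, the best faithful coefficient is $\Theta(\delta\log^2(1/\delta))$ with averages, and $\Theta(\delta\log(1/\delta))$ with sums and differences. The main tool is a new lower bound on the number of averages needed to apply a sparse expander (Theorem 4.1). It also shows that an order-optimal deterministic median-of-means requires $\Omega(m\log^2(1/\delta))$ averages.
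- **A Matching Meta-Aggregator:** Layered Bucketing attains these bounds at every budget. It also preserves dimension-free guarantees stated in the operator norm of the honest covariance.

**Related Work.** Allouah et al. (2023a) prove that every rule has coefficient at least $\delta/(1-2\delta)$, and observe that Bucketing gives no worst-case variance reduction. Dahan and Levy (2024b) extend CTMA to weighted inputs, and Bareilles et al. (2026) bound the coefficients of Krum and MultiKrum from both sides. We know of no earlier superlinear lower bound on the cost of meta-aggregation.

Our constructions build on known ideas. Averaging over neighborhoods in a Ramanujan graph is the sampler of Goldreich and Wigderson (1997); used directly, it would cost $\Theta(m/\delta)$. Chebyshev polynomials are a standard way to accelerate mixing (Lubotzky et al., 1988; Scaman et al., 2017). Closest to our averaging construction is the work of Cohen and Maor (2023), who use interlacing families to choose permutations between the steps of an expander walk. We apply this idea to matchings, using the tools of Marcus et al. (2015) and a barrier argument in the style of Batson et al. (2012).

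Our averaging lower bound is related to the rectangle and entropy arguments for monotone linear circuits surveyed by Jukna and Sergeev (2013). Unlike a bound for a fixed matrix, it assumes only sparsity and a spectral inequality. Our bound for sums and differences uses the determinant method of Morgenstern (1973) and Chazelle (1998).

## 2 Setting

The server receives $x_1,\dots,x_m\in\mathbb R^d$. We fix $\delta\in(0,1/4]$ such that $q:=\delta m$ is an integer. The honest workers form an unknown set $\mathcal G\subseteq[m]$ with $|\mathcal G|\ge m-q$, and $\mathcal B$ is its complement.

**Notation.** We write $\bar x_{\mathcal G}$ and $\Sigma_{\mathcal G}$ for the mean and covariance of a uniformly chosen honest vector. For scalar data $v\in\mathbb R^m$ we write $\bar v_{\mathcal G}$ and $\mathrm{Var}_{\mathcal G}(v)$, dropping the subscript when all entries are used. For $H\succeq0$, let $\|x\|_H^2=x^\top Hx$. For a vector $w$ and an index set $A$, let $w(A)=\sum_{i\in A}w_i$.

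**Assumptions.** We use the following model of a meta-aggregator.

**One Baseline Call:** a *program* is deterministic and has three stages.

1. Starting from the inputs, it repeatedly forms a new vector from two earlier ones. Each such step is a *gate*.
2. It passes a list of $N$ of its vectors, possibly with repetitions, to the baseline $\mathcal A$, and receives $x_0$.
3. It outputs a convex combination of $x_0,x_1,\dots,x_m$.

**Gates:** in an *averaging program*, a gate forms $\alpha y+(1-\alpha)z$ with $\alpha\in[0,1]$. In a *signed program*, a gate forms $y\pm z$, so each vector is a formal integer combination $\sum_i a_ix_i$. A listed vector must have $\sum_i a_i\neq0$, and is divided by this sum.

**Cost:** the cost is the number of gates plus $N$, in the worst case over inputs. All choices may depend arbitrarily on the inputs, and in the last stage on $x_0$. Making these choices is free, so distance computations and sorting are not charged.

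CTMA has cost $m$ in both models. NNM, which replaces each input by the mean of its $m-q$ nearest inputs, has cost $O(m^2)$.

## 3 Robust Aggregation and Faithful Meta-Aggregators

**Definition 3.1** ($(c,\delta)$**-robust in** $H$). A rule with output $\hat x$ is $(c,\delta)$-robust in $H$ if, for all inputs and every set $\mathcal G$ containing at least a $1-\delta$ fraction of them,
$$\|\hat x-\bar x_{\mathcal G}\|_H^2\le c\,\mathrm{tr}(H\Sigma_{\mathcal G}).$$

For deterministic rules and $H=I$, this is equivalent to Definition 3.1 of Dahan and Levy (2024a).

**Definition 3.2** ($\kappa$**-faithful**). A program is $\kappa$-faithful if the following holds for all $H\succeq0$ and $c\ge0$. Whenever $\mathcal A$ is $(c,1/4)$-robust in $H$ on lists of every length, the resulting rule is $(\kappa(1+c),\delta)$-robust in $H$.

Lemma 3.1 of Dahan and Levy (2024a) gives this conclusion for CTMA when $H=I$, with $\kappa=16\delta$. It does not extend to all $H$, as an attack in the spirit of Baruch et al. (2019) shows.

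**Lemma 3.1.** *In dimension $d\ge m$, neither CTMA nor NNM is $\kappa$-faithful for any finite $\kappa$.*

*Proof.* Let $n=m-q$, and let $e_0,\dots,e_n$ be coordinate vectors. The honest workers send $e_1,\dots,e_n$, and the others send $e_0/2$. The baseline is the coordinate-wise median. It is $(4,1/4)$-robust in $H=e_0e_0^\top$, since at least a quarter of any list is honest and lies weakly on each side of the median. Here $\mathrm{tr}(H\Sigma_{\mathcal G})=0$, so a faithful program must output $0$ in coordinate $e_0$.

The median of the inputs is the origin, so CTMA keeps all $q$ Byzantine vectors. Every NNM neighborhood also contains all of them, because $\|e_i-e_0/2\|<\sqrt2$. Both methods therefore output $q/(2n)$ in coordinate $e_0$. ∎

**Remark 3.1.** In this example the median has squared Euclidean error $1/n=\|\Sigma_{\mathcal G}\|_{\rm op}$, and both meta-aggregators multiply it by at least $\delta^2m/4$. The damage carries over to training. Subtract $\frac{q}{4n}e_0$ from all the vectors, and view the honest ones as gradients of linear losses on a segment parallel to $e_0$. The median returns the exact derivative along the segment, while CTMA and NNM return its negative in every round.

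Let $\kappa^*(S)$ be the infimum of all $\kappa$ such that, in every dimension, some program of cost at most $S$ is $\kappa$-faithful. From now on, **$p=2$ for averaging programs and $p=1$ for signed programs.**

**Theorem 3.1** (Cost of Faithful Meta-Aggregation). *For $m\ge\delta^{-2}$ and $S\ge2m$,*
$$\kappa^*(S)=\Theta\Big(\delta\Big(1+\frac mS\log^p\frac1\delta\Big)\Big),$$
*with absolute implied constants. The upper bound holds for every $m$.*

| Meta-aggregator | Deterministic | Faithful | Cost of coefficient $O(\delta)$ |
|---|---|---|---|
| Bucketing | no | in expectation | $O(m)$ |
| NNM | yes | no | $O(m^2)$ |
| CTMA | yes | no | $O(m)$ |
| Best faithful averaging program | yes | yes | $\Theta(m\log^2(1/\delta))$ |
| Best faithful signed program | yes | yes | $\Theta(m\log(1/\delta))$ |

*Table 1: Costs in vector operations, excluding the baseline's own work.*

### 3.1 Layered Bucketing

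We need to reduce the variance by a factor of about $2^k$, while spreading each input only about $2^k$ times wider. Repeating a fixed expander step loses a constant factor per step. The next lemma, proved in Appendix A, loses only a constant overall.

**Lemma 3.2.** *For every even $M$ and every $k\ge2$, there is an $N\times M$ matrix $W$ with unit row sums such that:*

1. *its rows can be formed and listed at cost at most $10Mk^p$;*
2. *each column is nonzero in at most a $3\cdot2^k/M$ fraction of the rows;*
3. *$\frac1N\|Wv-\bar v\mathbf 1\|^2\le6\cdot2^{-k}\,\mathrm{Var}(v)$ for all $v\in\mathbb R^M$.*

> **Algorithm 1: Layered Bucketing**
>
> **Input:** vectors $x_1,\dots,x_m$, baseline $\mathcal A$, fraction $\delta$, budget $S\ge2m$.
>
> 1. Set $b=\lceil20(m/S)\log_2^p(1/\delta)\rceil$. If $96b\delta>1$, return $\mathcal A(x_1,\dots,x_m)$.
> 2. Set $M=2\lfloor m/(2b)\rfloor$, and let $k$ be the largest integer with $12q2^k\le M$.
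> 3. Split the first $Mb$ inputs into $M$ blocks of size $b$, and average each block.
> 4. Apply the matrix of Lemma 3.2 to the block averages, obtaining $y_1,\dots,y_N$.
> 5. Return $\mathcal A(y_1,\dots,y_N)$.

A signed program uses block sums in step 3 and normalizes when listing.

**Lemma 3.3.** *Algorithm 1 has cost at most $S$ and is $\kappa$-faithful with $\kappa=1600\,b\delta$. If the baseline instead has squared Euclidean error at most $c$ times the operator norm of the honest covariance, then*
$$\|\hat x-\bar x_{\mathcal G}\|^2\le2\kappa(1+c)\|\Sigma_{\mathcal G}\|_{\rm op}.$$

*Proof.* If the algorithm stops in step 1, then $\kappa\ge1$ and the claims are immediate. Otherwise $M\ge m/(2b)\ge48q$. Hence $2\le k\le\log_2(1/\delta)$ and $2^{-k}\le24q/M\le48b\delta$. The cost is at most $m+10Mk^p\le S$.

Consider scalar inputs $v$, and put $m'=Mb\ge m/2$. The block averages have variance at most $2\mathrm{Var}(v)$. The squared distance of their mean from $\bar v$ is at most $\frac{m-m'}{m'}\mathrm{Var}(v)\le4b\delta\,\mathrm{Var}(v)$. Lemma 3.2 and the inequality $(a+a')^2\le2a^2+2a'^2$ give
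$$\frac1N\sum_j(y_j-\bar v)^2\le\lambda\,\mathrm{Var}(v),\qquad\lambda:=1160\,b\delta.\tag{1}$$

Return to vector inputs, and let $U$ index the $y_j$ that do not depend on $\mathcal B$. Since $3q2^k/M\le1/4$, we have $|U|\ge3N/4$. Replace every Byzantine input by $\bar x_{\mathcal G}$. This leaves $(y_j)_{j\in U}$ unchanged, and the new inputs have mean $\bar x_{\mathcal G}$ and covariance at most $\Sigma_{\mathcal G}$. Applying (1) in every direction yields
$$\Sigma_U+zz^\top\preceq\tfrac43\lambda\,\Sigma_{\mathcal G},\qquad z:=\bar y_U-\bar x_{\mathcal G},\tag{2}$$
where $\Sigma_U$ is the covariance of $(y_j)_{j\in U}$. Therefore
$$\|\hat x-\bar x_{\mathcal G}\|_H^2\le\Big(\|z\|_H+\sqrt{c\,\mathrm{tr}(H\Sigma_U)}\Big)^2\le(1+c)\big(\|z\|_H^2+\mathrm{tr}(H\Sigma_U)\big)\le\kappa(1+c)\,\mathrm{tr}(H\Sigma_{\mathcal G}).$$
The last claim follows in the same way, since (2) bounds both $\|z\|^2$ and $\|\Sigma_U\|_{\rm op}$ by $\kappa\|\Sigma_{\mathcal G}\|_{\rm op}$. ∎

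This proves the upper bound in Theorem 3.1.

**Remark 3.2.** A uniformly random partition into equal buckets of size about $1/(4\delta)$ satisfies (1) in expectation with $\lambda=O(\delta)$. So Bucketing is $O(\delta)$-faithful in expectation at linear cost, and the logarithms in Theorem 3.1 are the price of determinism.

## 4 Lower Bounds

We first show that a faithful program must compute many sparse rows that together act like an expander. We then bound the cost of computing such rows.

### 4.1 From Programs to Samplers

For $y\in\mathbb R^N$, let $Q(y)$ be its $\lceil N/3\rceil$-th largest entry. Any set of at least $3N/4$ entries has at least $N/12$ entries weakly on each side of $Q(y)$. Hence $Q$ is $(12,1/4)$-robust. Using $Q$ as the baseline removes any advantage from inspecting the data.

**Lemma 4.1.** *Suppose that $\kappa$-faithful programs of cost at most $S$ exist in every dimension. Then there are a fixed circuit of the same type and cost at most $S$, whose listed rows form a matrix $W_0$, and convex weights $(\beta,\gamma_1,\dots,\gamma_m)$, such that $W=\beta W_0+\mathbf 1\gamma^\top$ satisfies*
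$$|Q(Wv)-\bar v_{\mathcal G}|^2\le13\kappa\,\mathrm{Var}_{\mathcal G}(v)\quad\text{for all }v\in\mathbb R^m,\ |\mathcal G|\ge m-q.\tag{3}$$
*Moreover, $\kappa\ge\delta/13$ and $\beta>0$. For averaging programs, $W=W_0$.*

*Proof.* Let $v^1,v^2,\dots$ be dense in $\mathbb R^m$. Run the $d$-dimensional program on $x_i=(v_i^1,\dots,v_i^d)$, with coordinate-wise $Q$ as the baseline. This run selects a circuit, a list and final weights $(\beta,\gamma)$. Coordinate $j$ of its output is
$$\beta Q(W_0v^j)+\langle\gamma,v^j\rangle=Q(Wv^j).$$
The baseline is $(12,1/4)$-robust in every $H=e_je_j^\top$, so (3) holds for $v^1,\dots,v^d$.

There are finitely many circuit shapes and lists of cost at most $S$, and all weights lie in $[0,1]$. Pass to a subsequence $d\to\infty$ along which the shape and list are constant and the weights converge. By continuity, the limit satisfies (3) for every $v$.

Take $v=\mathbf 1_{\mathcal B}$ with $|\mathcal B|=q$. The choice $\mathcal G=[m]\setminus\mathcal B$ forces $Q(Wv)=0$, and then $\mathcal G=[m]$ gives $\delta^2\le13\kappa\delta$. Similarly, $\beta Q(W_0e_i)+\gamma_i=0$ for every $i$, which rules out $\beta=0$. For averaging programs both terms are nonnegative, so $\gamma=0$. ∎

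**Remark 4.1.** Very high dimension is needed only to handle data-dependent post-processing. For programs that ignore the data, (3) already holds with $d=1$ and $H=I$. For programs that output $x_0$, dimension $m$ suffices. Indeed, take $x_i=e_i$, and for each $v$ use the baseline that applies $Q$ in direction $v$, with $H=vv^\top$.

**Definition 4.1** (**Sampler**). Let $|\mathcal G|=n$ and $u=\mathbf 1_{\mathcal G}/n$. A row $w$ is *$s$-sparse on $\mathcal G$* if its entries sum to one and its support is a subset of $\mathcal G$ of size at most $s$. A distribution on such rows is an *$(s,\lambda)$-sampler* if
$$\mathbb E\,(w-u)(w-u)^\top\preceq\frac\lambda nI.\tag{4}$$

Since $w-u\perp u$, taking the trace over $\mathcal G$ gives $\mathbb E\|w\|^2\le\lambda+1/n$.

The next lemma is a standard kind of factorization argument, in the style of Nikishin and Maurey.

**Lemma 4.2.** *Let $\mathcal W$ be a nonempty finite list of $s$-sparse rows on $\mathcal G$. Suppose that for every $v\in\mathbb R^{\mathcal G}$, at least a $\theta$ fraction of them satisfy $\langle w-u,v\rangle^2\le\varepsilon\,\mathrm{Var}(v)$. Then some distribution on $\mathcal W$ is an $(s,8\varepsilon/\theta^2)$-sampler.*

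*Proof.* Fix $C\succeq0$ on $\mathbb R^{\mathcal G}$ with trace $n$, and draw $v\sim\mathcal N(0,C)$. Since $\mathbb E\,\mathrm{Var}(v)\le1$, we have $\mathrm{Var}(v)\le2$ with probability at least $1/2$. Hence some $w\in\mathcal W$ satisfies $|\langle w-u,v\rangle|\le\sqrt{2\varepsilon}$ with probability at least $\theta/2$.

A centered Gaussian with standard deviation $L$ lies in $[-t,t]$ with probability at most $t/L$. Thus $\|w-u\|_C^2\le8\varepsilon/\theta^2$. By the minimax theorem, a single distribution on $\mathcal W$ satisfies $\mathbb E\|w-u\|_C^2\le8\varepsilon/\theta^2$ for all such $C$. This is (4). ∎

**Lemma 4.3.** *If (3) holds, then some distribution on the rows of $W$ is a $(3/\delta,\,1664\kappa)$-sampler on a set of size $n=m-q$.*

*Proof.* Put $s=3/\delta$. A uniformly random $q$-set misses a given support of size greater than $s$ with probability at most $e^{-\delta s}<1/12$. So we may fix $\mathcal B$ of size $q$ such that at most $N/12$ rows both vanish on $\mathcal B$ and have support larger than $s$. Let $\mathcal G$ be its complement.

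Fewer than $N/3$ entries of any $y$ exceed $Q(y)$. Applying (3) to $v$ and to $-v$ shows that at least $N/3$ rows satisfy
$$\langle w-u,v\rangle^2\le13\kappa\,\mathrm{Var}_{\mathcal G}(v).\tag{5}$$
Choose $z$ supported on $\mathcal B$ with $\langle w,z\rangle\ne0$ for every row that does not vanish on $\mathcal B$. Given $v$ supported on $\mathcal G$, apply (5) to $v+tz$ with $t$ large. The rows that satisfy it must then vanish on $\mathcal B$, and at least $N/3-N/12=N/4$ of them are $s$-sparse on $\mathcal G$. Now apply Lemma 4.2 with $\theta=1/4$ and $\varepsilon=13\kappa$. ∎

### 4.2 Averaging Programs

A small circuit must reuse gates, and two rows that share a gate have overlapping supports. The spectral inequality limits the total overlap. The proof adds up the overlap across all scales of the circuit, and this produces the second logarithm.

**Theorem 4.1.** *Suppose that an averaging circuit with $S$ gates computes all rows of an $(s,\lambda)$-sampler on $n$ inputs, and that $\lambda+3s/n<1$. Then*
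$$S\ \ge\ \frac{n}{8\lambda s}\,\ln^2\frac1{\lambda+3s/n}.$$

*Proof.* Direct edges from each gate to its operands, and delete edges of weight zero. The support of a row is then exactly the set of inputs reachable from its node.

For each row $w$, fix a directed tree $T_w$ inside the circuit that is rooted at its node and whose leaves are its support. The *mass* of a vertex of $T_w$ is the total $w$-weight of the leaves below it in $T_w$. Put $\tau=2s/n$. If a gate $g$ has two children in $T_w$, with masses $a,b$ satisfying $a+b\ge\tau$, set
$$\phi_w(g)=\sqrt{ab}.$$
Set $\phi_w(g)=0$ for all other gates. Thus $\phi_w$ is a nonnegative vector in $\mathbb R^S$.

*Step 1: $\phi_w$ has large sum.* Walk down $T_w$ from the root, choosing children in proportion to their masses. Stop at the first vertex that is a leaf or has mass below $\tau$. Each vertex that can be visited is visited with probability equal to its mass.

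The law $\pi$ of the stopping vertex therefore satisfies $\sum_g\pi(g)^2\le\tau+\|w\|^2$. So its entropy is at least $-\ln(\tau+\|w\|^2)$. By the chain rule, this entropy is the sum, over gates with $\phi_w(g)>0$, of
$$a\ln\frac{a+b}a+b\ln\frac{a+b}b\ \le\ 2\sqrt{ab},$$
where we used $\ln(1+y)\le\sqrt y$. Jensen's inequality and $\mathbb E\|w\|^2\le\lambda+1/n$ now give
$$\|\mathbb E\phi_w\|_1\ge\frac12\ln\frac1{\lambda+3s/n}.\tag{6}$$

*Step 2: shared gates force overlap.* Let $w,w'$ be rows with supports $A,A'$, and let $J$ be the set of gates at which both $\phi_w$ and $\phi_{w'}$ are positive. Every input reachable from a gate in $J$ lies in $A'$.

For $g\in J$, the value $\phi_w(g)^2$ is the sum of $w_iw_j$ over unordered pairs of leaves whose lowest common ancestor in $T_w$ is $g$. Each pair has only one such ancestor, so
$$\sum_{g\in J}\phi_w(g)^2\le\tfrac12w(A')^2.$$
If $J$ is nonempty, then $w(A')\ge\tau\ge2u(A')$, and hence $w(A')\le2\big(w(A')-u(A')\big)$. The same statements hold with $w$ and $w'$ exchanged. In all cases,
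$$\langle\phi_w,\phi_{w'}\rangle\le\tfrac12\sum_{g\in J}\big(\phi_w(g)^2+\phi_{w'}(g)^2\big)\le\langle w-u,\mathbf 1_{A'}\rangle^2+\langle w'-u,\mathbf 1_A\rangle^2.$$
Draw $w,w'$ independently from the sampler. Since $|A|,|A'|\le s$, inequality (4) gives
$$\|\mathbb E\phi_w\|_2^2\le\frac{2\lambda s}n.\tag{7}$$
The theorem follows from (6), (7) and $\|\mathbb E\phi_w\|_1^2\le S\,\|\mathbb E\phi_w\|_2^2$. ∎

*Proof of the lower bound in Theorem 3.1 for $p=2$.* Lemma 4.1 gives $\kappa\ge\delta/13$. Since $S\ge m$, the claim is immediate if $\delta$ exceeds an absolute constant or if $\kappa>\delta^{2/3}$.

Otherwise, take the sampler of Lemma 4.3, which has
$$s=3/\delta,\qquad\lambda=1664\kappa,\qquad n\ge m/2\ge\delta^{-2}/2.\tag{8}$$
The circuit computes its rows, because $W=W_0$. For small $\delta$ we have $\lambda+3s/n\le\sqrt\delta$. Theorem 4.1 gives $S=\Omega\big(m(\delta/\kappa)\log^2(1/\delta)\big)$, as required. ∎

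The bound does not rely on the asymmetry of $Q$. Appendix B proves the following version for the ordinary median.

**Corollary 4.1** (Deterministic Median-of-Means). *Fix $K\ge1$, let $\delta$ be sufficiently small in terms of $K$, and let $m\ge\delta^{-2}$. If a fixed matrix $W$ is computed by $S$ averaging gates and $v\mapsto\mathrm{median}(Wv)$ is $(K\delta,\delta)$-robust, then $S=\Omega_K(m\log^2(1/\delta))$.*

By Lemma 3.3, this order is attained once $K$ is a large enough absolute constant.

### 4.3 Signed Programs

Subtraction can cancel the overlaps counted above, so a different argument is needed.

*Proof of the lower bound in Theorem 3.1 for $p=1$.* As before, assume that $\delta$ is small and $\delta/13\le\kappa\le\delta^{2/3}$, and take the sampler (8). Then $\lambda\ge1/n$, $n\ge16s$ and $s^2/n\le18$. Every row has the form
$$w=ha+\gamma,\qquad h=\beta/\sigma,$$
where $\sigma$ is a positive integer and, up to sign, $a$ is an integer row computed by the circuit. We call $h$ the *step* of the row.

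*Step 1: with probability at least $1/2$, the step is below $5000\lambda$.* Call $w$ *flat* if $\|w\|^2\le8\lambda$. By Markov's inequality, this has probability at least $3/4$. In a flat row, entries above $16\lambda$ sum to at most $1/2$, and entries below $1/(4s)$ sum to at most $1/4$. So some entry $w_i$ lies in $[1/(4s),16\lambda]$.

Suppose this flat row has step $h\ge5000\lambda$. Every row $w'$ with the same step has $w'_i\equiv w_i\pmod h$. Hence $|w'_i|\ge1/(4s)$, and so $|w'_i-1/n|\ge1/(8s)$. By (4), rows with this step have total probability at most $64s^2\lambda/n\le1152\lambda$.

There are at most $1/(5000\lambda)$ possible steps $h\ge5000\lambda$. So flat rows with such steps have probability below $1/4$, which proves the claim.

*Step 2: many rows are nearly orthogonal.* Put $r=\lfloor n/(16\lambda s)\rfloor-1=\Omega(m\delta/\kappa)$. We select $r$ rows in turn. Let $V$ be the span of $u$, $\gamma$ and the rows already selected, so $\dim V\le r+1$. Let $P_V$ be the orthogonal projection onto $V$. By (4),
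$$\mathbb E\|P_Vw\|^2\le\frac{1+\lambda(r+1)}n\le\frac1{8s}.$$
Markov's inequality and Step 1 give a row with $\|P_Vw\|^2\le1/(2s)$ and $h<5000\lambda$, and we select it. It has $\|w\|^2\ge1/s$, since its at most $s$ nonzero entries sum to one. Its integer row $a=(w-\gamma)/h$ therefore satisfies, for small $\delta$,
$$\mathrm{dist}(a,V)^2\ge\frac1{2s(5000\lambda)^2}\ge\delta^{-1/4}.$$
All previously selected integer rows lie in $V$. Hence the $r\times m$ matrix $Z$ of selected integer rows has $\det(ZZ^\top)\ge\delta^{-r/4}$.

*Step 3: each gate at most doubles a determinant.* Consider the matrix of all integer rows formed so far, which starts as the identity. By multilinearity, a gate at most doubles its largest minor in absolute value (Morgenstern, 1973). The Cauchy–Binet formula gives $\det(ZZ^\top)\le\binom mr4^S\le8^S$. Thus
$$S=\Omega\big(r\log(1/\delta)\big)=\Omega\big(m(\delta/\kappa)\log(1/\delta)\big).\qquad∎$$

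## Conclusions and Future Work

CTMA is deterministic, has linear cost and is order-optimal. In the one-call model, these three properties are incompatible with preserving the baseline's geometry. We determined the resulting trade-off up to constant factors, and showed that subtraction saves exactly one logarithm.

Three questions remain open: **(i)** whether many calls to the baseline can reduce the cost; **(ii)** whether gates with unrestricted real coefficients can remove the last logarithm; **(iii)** how to find the permutations of Appendix A.2 efficiently. They depend only on $m$, $\delta$ and $S$, but we prove only their existence.

## A Layered Bucketing Analysis

### A.1 Proof of Lemma 3.2 for Signed Programs

By Marcus et al. (2015, Theorem 1.1), there is a 3-regular bipartite multigraph on $M+M$ vertices whose adjacency matrix $A$ has norm at most $2\sqrt2$ on the orthogonal complement of the two vectors $(\mathbf 1,\pm\mathbf 1)$. Define
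$$C_0(x)=2,\qquad C_1(x)=x,\qquad C_{j+1}(x)=xC_j(x)-2C_{j-1}(x).$$
Then $C_k(3)=2^k+1$ and $C_k(2\sqrt2\cos\theta)=2^{k/2+1}\cos k\theta$. Set $N=2M$ and
$$Wv=\frac{C_k(A)(v,v)}{2^k+1}.$$

The rows sum to one. The recurrence uses at most four gates per vertex per step, so the cost is at most $8Mk+2M$. Each input reaches two balls of radius $k$, each with at most $3\cdot2^k$ vertices. Finally, if $\bar v=0$, then $(v,v)$ is orthogonal to $(\mathbf 1,\pm\mathbf 1)$. Its squared norm is therefore multiplied by at most $2^{k+2}/(2^k+1)^2\le4\cdot2^{-k}$. ∎

### A.2 Proof of Lemma 3.2 for Averaging Programs

Make $k$ copies of each input, giving $N=kM$ registers. Let $\Pi$ be the orthogonal projection that averages the pairs $(1,2),(3,4),\dots$. We apply $\Pi P_k\cdots\Pi P_1$ for suitable permutation matrices $P_j$. The cost is $kN/2+N$, and each input reaches at most $k2^k$ registers. This gives properties 1 and 2.

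Let $D=M-1$. Let the columns of $X_0\in\mathbb R^{N\times D}$ be an orthonormal basis for the replicated mean-zero vectors. For property 3, it suffices to find permutations with
$$\|\Pi P_k\cdots\Pi P_1X_0\|_{\rm op}^2\le2e\cdot2^{-k}.\tag{9}$$

A *random swap* equals a fixed transposition with some probability, and the identity otherwise. We use the following published facts. The first three are Lemma 3.5, Theorem 3.3 and Theorem 2.1 of Marcus et al. (2015).

- **(F1)** A uniformly random permutation is a product of independent random swaps.
- **(F2)** If $P$ is any product of independent random swaps and $A,B$ are symmetric, then $\mathbb E\det(xI-A-P^\top BP)$ is real-rooted.
- **(F3)** Let $R_\omega$, for $\omega\in\{0,1\}^t$, be monic polynomials of equal degree. Suppose $\mathbb ER_\omega$ is real-rooted under every product distribution. Then, for each such distribution, some $R_\omega$ has largest root at most that of $\mathbb ER_\omega$.
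- **(F4)** A homogeneous polynomial $F$ is *hyperbolic in direction $e$* if $F(e)\ne0$ and $x\mapsto F(xe-z)$ is real-rooted for every real $z$. In that case, if all roots of $x\mapsto F(xe-e')$ are positive, $F$ is also hyperbolic in direction $e'$ (Gårding, 1959).

*Step 1: the expected polynomial.* For $X\in\mathbb R^{N\times D}$ with columns in $V=\mathbf 1^\perp$, let $\chi_X(x)=\det(xI-X^\top X)$. Its coefficient of $x^{D-i}$ is $(-1)^i\|\wedge^iX\|_F^2$.

The symmetric group acts irreducibly on $\wedge^iV$ (Fulton and Harris, 1991, Proposition 3.12), and $\Pi$ has rank $N/2-1$ on $V$. By Schur's lemma, for uniform $P$, the average of $\wedge^i(P^\top\Pi P)$ acts on $\wedge^iV$ as the scalar
$$\binom{N/2-1}i\Big/\binom{N-1}i=\prod_{j=N/2}^{N-1}\Big(1-\frac ij\Big).$$
Thus $\mathbb E\chi_{\Pi PX}=\mathcal T\chi_X$, where
$$\mathcal T=\prod_{j=N/2}^{N-1}\mathcal T_j,\qquad\mathcal T_jR=\frac{(j-D)R+xR'}j=\frac{(x^{j-D}R)'}{j\,x^{j-D-1}}.$$
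Here $j>D$ because $k\ge2$. By Rolle's theorem, each $\mathcal T_j$ preserves the class of monic degree-$D$ polynomials whose roots are all real and nonnegative.

*Step 2: choosing the permutations.* Let $P$ be any product of independent random swaps. By (F2), the polynomial $F(A,B)=\mathbb E\det(A+P^\top BP)$ is hyperbolic in direction $(I,0)$. By (F4), it is hyperbolic in direction $(C^{-1},0)$ for every $C\succ0$. Hence
$$\mathbb E\det(xI-CP^\top\Pi P)=\det(C)\,F(xC^{-1},-\Pi)$$
is real-rooted. Letting $C\to XX^\top$ shows that $x^{N-D}\,\mathbb E\chi_{\Pi PX}$ is real-rooted. It has no negative root, because every $\chi_{\Pi PX}$ has sign $(-1)^D$ on the negative axis.

So $\mathbb E\,\mathcal T^t\chi_{\Pi PX}$ is real-rooted for every $t\ge0$ and all swap probabilities. By (F1) and (F3), some permutation $P$ satisfies
$$\mathrm{maxroot}\big(\mathcal T^t\chi_{\Pi PX}\big)\le\mathrm{maxroot}\big(\mathcal T^{t+1}\chi_X\big).$$
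Choose $P_1,\dots,P_k$ in turn, using $t=k-1,\dots,0$. The left side of (9) is then at most the largest root of $\mathcal T^k(x-1)^D$.

*Step 3: bounding the root.* For a polynomial $R$ with nonnegative roots $\rho_1,\dots,\rho_D$, put
$$\psi_R(x)=\frac{xR'(x)}{R(x)}-D=\sum_i\frac{\rho_i}{x-\rho_i}.$$
Call $x$ a *barrier* for $R$ if it exceeds every root and $\psi_R(x)\le M$. We claim that if $x_0$ is a barrier for $R$, then $x_1=x_0/(1+\epsilon)$ is a barrier for $\mathcal T_jR$, where $\epsilon=1/(j+M)$.

First, $\rho_i\le x_0M/(M+1)<x_1$. Since $\mathcal T_jR=R\cdot(j+\psi_R)/j$, the point $x_1$ also exceeds every root of $\mathcal T_jR$.

Next, write $a_i=\rho_i/(x_1-\rho_i)$ and $b_i=\rho_i/(x_0-\rho_i)$, so that $a_i-b_i=\epsilon b_i(1+a_i)$. Let $\Delta=\sum_i(a_i-b_i)$. By Cauchy–Schwarz and $\sum_ib_i\le M$,
$$-x_1\psi_R'(x_1)=\sum_ia_i(1+a_i)=\frac\Delta\epsilon+\epsilon\sum_ib_i(1+a_i)^2\ge\frac\Delta\epsilon+\frac{\Delta^2}{\epsilon M}\ge\Delta(j+M+\Delta).$$
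Since $\psi_R(x_1)\le M+\Delta$, it follows that
$$\psi_{\mathcal T_jR}(x_1)=\psi_R(x_1)+\frac{x_1\psi_R'(x_1)}{j+\psi_R(x_1)}\le\psi_R(x_1)-\Delta\le M.$$
This proves the claim.

The point $2$ is a barrier for $(x-1)^D$. Each application of $\mathcal T$ multiplies the barrier by
$$\prod_{j=N/2}^{N-1}\frac{j+M}{j+M+1}=\frac{N/2+M}{N+M}=\frac12\Big(1+\frac1{k+1}\Big).$$
After $k$ applications the barrier is at most $2e\cdot2^{-k}$, which proves (9). ∎

## B Proof of Corollary 4.1

Let $h=\lfloor q/2\rfloor\ge q/3$. Take $\lceil4K\rceil\le5K$ disjoint sets of size $h$, and let $J$ be their union. Its density $\mu=|J|/m$ exceeds $K\delta$. With all workers honest and $v=\mathbf 1_J$, the median is within $\sqrt{K\delta\mu}<\mu$ of $\mu$, so it is positive. Hence at least half of the rows have support meeting $J$. One of the sets, call it $\mathcal B_1$, therefore meets the supports of at least a $1/(10K)$ fraction of the rows.

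Put $s=3\ln(20K)/\delta$. As in Lemma 4.3, there is a set $\mathcal B_2$ of size $h$ such that at most an $e^{-sh/m}\le1/(20K)$ fraction of the rows both vanish on $\mathcal B_2$ and have support larger than $s$. Let $\mathcal B=\mathcal B_1\cup\mathcal B_2$, which has size at most $q$, and let $\mathcal G$ be its complement.

Fix $v\in\mathbb R^{\mathcal G}$ and put $t=\sqrt{K\delta\,\mathrm{Var}(v)}$. Assign a very large positive value to every input in $\mathcal B$. The median is at most $\bar v+t$, so at least half of the rows vanish on $\mathcal B$ and satisfy $\langle w,v\rangle\le\bar v+t$. Using a very large negative value instead, at least half of the rows vanish on $\mathcal B$ and satisfy $\langle w,v\rangle\ge\bar v-t$.

At most a $1-1/(10K)$ fraction of the rows vanish on $\mathcal B$. So these two families share at least a $1/(10K)$ fraction of all rows. Removing the rows with large support leaves at least a $1/(20K)$ fraction that are $s$-sparse on $\mathcal G$ and satisfy $|\langle w-u,v\rangle|\le t$.

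Lemma 4.2 now gives an $(s,3200K^3\delta)$-sampler. For it, $\lambda s=O_K(1)$ and $\lambda+3s/n=O_K(\delta)$. Theorem 4.1 yields $S=\Omega_K(m\log^2(1/\delta))$. ∎
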